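\documentclass[10pt]{article}
\usepackage[includeheadfoot,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\tp}{\mathrm{T}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\range}{\mathrm{range}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bN}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
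\newcommand{\be}{\mathbf{e}}\newcommand{\bff}{\mathbf{f}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}\newcommand{\bO}{\mathbf{0}}
\newcommand{\bTheta}{\mathbf{\Theta}}\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bPsi}{\mathbf{\Psi}}\newcommand{\bOm}{\mathbf{\Omega}}
\newcommand{\bLam}{\mathbf{\Lambda}}\newcommand{\bPi}{\mathbf{\Pi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\numberwithin{equation}{section}

\begin{document}
\title{Randomized rank-revealing decompositions\\ at the cost of Gaussian elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
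\maketitle

\begin{abstract}
This article shows that a singular value decomposition accurate up to constant factors can be computed with essentially the flops of one LU factorization. Given a real $n\times n$ matrix $X$ of any rank and a parameter $p$ between a constant and $n/\mathrm{polylog}(n)$, a randomized algorithm returns, with high probability, a decomposition $X+\Delta X=UDV^T$. Here $D$ is diagonal, and the condition numbers of $U$ and $V$, which are given in product form, are bounded by a polynomial in $p$ alone. In classical arithmetic the cost is $\frac23n^3+\mathcal{O}(n^3/p+pn^2\log^4n)$ flops. For symmetric $X$, definite or not, we have $U=V$ and the leading term is the $\frac13n^3$ of Cholesky factorization. Thus all singular values of $X+\Delta X$, or all its eigenvalues with their signs, and quasi-optimal approximations of all ranks are obtained within factors independent of $n$. The backward error exceeds the rounding error of the underlying dense kernels by at most a polynomial in $p$, provided that the resulting relative error is below one. In exact arithmetic, a post-processing of lower-order cost gives the singular values above $n^{-\mathcal{O}(1)}\|X\|$ with relative error $o(1)$, up to a polylogarithmic shift of their indices. The polynomials in $p$ have high degree, so the guarantees are asymptotic in nature.
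\end{abstract}

\noindent\textbf{Keywords:} rank-revealing decomposition, randomization, sketching, singular values, Gaussian elimination, symmetric indefinite matrices, numerical stability, rounding errors.

\section{Introduction}
We study the computation of a rank-revealing decomposition
$$\bX=\bU\bD\bV^\tp$$
of a matrix $\bX\in\mathbb{R}^{n\times n}$, in which $\bD$ is diagonal and $\bU,\bV$ are well-conditioned~\cite{rrd}. Up to the condition numbers of $\bU$ and $\bV$, such a decomposition can stand in for the SVD. It gives the singular values, the numerical rank at every tolerance, and an approximation of every rank. If $\bX$ is symmetric and $\bU=\bV$, it also gives the eigenvalues with their signs.

\subsection{Classical factorizations}
The standard flop counts show a large gap between factoring a matrix and finding its spectrum~\cite{golub}. LU factorization takes $\frac23n^3$ flops, while bidiagonalization, the first phase of the SVD, takes $\frac83n^3$. Cholesky and symmetric indefinite factorizations~\cite{bunch} take $\frac13n^3$ flops, while tridiagonalization takes $\frac43n^3$.

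Pivoted LU and QR factorizations are the traditional compromise. The strong rank-revealing versions~\cite{gu,pan,miranian} estimate singular values within factors of order $rn$ and $\sqrt{rn}$, respectively, for a target rank $r$; see~\cite{damle}. Some dependence on $n$ is unavoidable when an outer factor is a permuted triangular matrix. For instance, if $\bX$ is the all-ones matrix and $\bU$ is lower triangular, then the first column of $\bU$ is constant, and $\mathrm{cond}(\bU)\ge\sqrt n$.

For tall-and-skinny matrices, Balabanov~\cite{balabanov} showed that asking for a well-conditioned factor instead of an orthonormal one saves much of the work. His randomized Cholesky QR halves the flops of Cholesky QR, has an unconditionally stable rank-revealing variant, and has a sketched SVD variant whose outer factors have condition number $\mathcal{O}(1)$. These savings come from moving the expensive factorization to a sketch with about $2n$ rows. They disappear for square matrices, which leave no room for dimension reduction. We ask what the same relaxation can save in this case.

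\subsection{Randomized rank-revealing decomposition}
The answer is that it closes the whole gap between the SVD and Gaussian elimination. Our algorithm, RandRRD, first multiplies $\bX$ on both sides by a sparse random perturbation of the identity. It then moves a small window down the diagonal. At each position it diagonalizes the window, eliminates the larger two thirds of the resulting pivots, and defers the remaining third to the next position. No pivot is sought outside the window.

In the following theorem, $\eta$ is the normwise relative error of the dense kernels, as specified in Assumptions~\ref{ass}. It is the unit roundoff times a low-degree polynomial in $n$, and is zero in exact arithmetic.

\begin{theorem}\label{thm:main}
There are absolute constants $C_0$ and $C$ with the following property. Let $\bX\in\mathbb{R}^{n\times n}$ and $0<\delta<\frac12$. Let $h$ be an even integer with $C_0\log^4(n/\delta)\le h\le n/12$, and put $p=n/h$. Suppose that Assumptions~\ref{ass} hold and that the tolerance $\tau>0$ satisfies
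\begin{equation}\label{eq:tau}
Cp^{16}\eta\|\bX\|\le\tau\le\|\bX\|.
\end{equation}
Then, with probability at least $1-\delta$, Algorithm~\ref{alg} terminates without breakdown in at most
\begin{equation}\label{eq:cost}
\tfrac23n^3+C\left(n^3/p+pn^2\log^4(n/\delta)\right)
\end{equation}
flops. Its output is a diagonal matrix $\bD$ and product representations of matrices $\bU,\bV$ such that
\begin{subequations}\label{eq:main}
\begin{gather}
\bX+\Delta\bX=\bU\bD\bV^\tp,\qquad\|\Delta\bX\|\le2\tau,\\
\|\bU\|,\|\bV\|\le Cp^5,\qquad\|\bU^{-1}\|,\|\bV^{-1}\|\le Cp^{17/2}.\label{eq:mainb}
\end{gather}
\end{subequations}
If $\bX$ is symmetric, then $\bU=\bV$, the matrix $\Delta\bX$ is symmetric, and $\frac23$ in~\eqref{eq:cost} is replaced by $\frac13$.
\end{theorem}

Take $\delta$ inverse polynomial in $n$. For any fixed $\varepsilon>0$ and all large $n$, a bounded $p$ gives $(\frac23+\varepsilon)n^3$ flops and condition numbers depending only on $\varepsilon$. The choice $p\approx\log n$ gives $(\frac23+o(1))n^3$ flops and polylogarithmic condition numbers. The choice $p\approx n^c$ with $0<c<\frac12$ gives $\frac23n^3+\mathcal{O}(n^{3-c})$ flops and condition numbers $\mathcal{O}(n^{14c})$. No spectral gap is required.

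The proof has two parts. We first show that the sketched matrix satisfies a family of norm inequalities, which we call gradedness (Definition~\ref{def:graded}). This holds even though the same random matrix acts on both sides, which is what allows us to treat symmetric indefinite matrices. We then show that every Schur complement met by the algorithm inherits these inequalities with the same constants, whatever pivots were chosen before. The losses of the individual steps therefore do not multiply. Multiplying them would give only $p^{\mathcal{O}(p)}$.

\paragraph{Related work.}
Our starting point is~\cite{balabanov}. Its pivoted descendant~\cite{cqrrpt} also concerns tall matrices. For square matrices, the randomized URV factorization~\cite{ddh} applies QR after a random rotation, and its guarantees lose a polynomial factor in $n$. PowerURV~\cite{powerurv} and randUTV~\cite{randutv} improve the quality by subspace iteration. All three perform at least the work of a Householder QR. We know of no earlier algorithm that obtains condition numbers independent of $n$ for both outer factors at a cost approaching that of LU or, in the symmetric case, of Cholesky factorization.

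Random multipliers as a substitute for pivoting go back to Parker~\cite{parker}. For dense Haar multipliers, polynomial bounds on the growth factor are proved in~\cite{dgr}, and a bound of about $n^{3/2}$ in~\cite{urschel}. Those bounds concern the stability of elimination, which by itself does not reveal the spectrum. Two features of our algorithm are familiar from direct solvers. Deferring small pivots is standard in multifrontal methods~\cite{duff}. The method of~\cite{beam} takes SVDs of the diagonal blocks in block LU and enlarges their small singular values, where we defer them. Our use of $\tau$ is in the spirit of shifted Cholesky QR~\cite{fukaya}.

The probabilistic analysis uses the universality theorem of~\cite{bvh}, which was applied to sparse embeddings in~\cite{cddr}. Bounding a smallest singular value by removing one block of independent rows follows the idea of~\cite{rv}, and the Gaussian estimate in Lemma~\ref{lem:block} is of the kind found in~\cite{sst,bc}. The post-processing in Section~\ref{sec:spectrum} is the known method of counting singular values with ridge regression solvers~\cite{musco}, for which our decomposition supplies the preconditioners.

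Section~\ref{sec:sketch} analyzes the sketch. Section~\ref{sec:alg} presents the algorithm and bounds its factors. Section~\ref{sec:spectrum} draws the consequences of Theorem~\ref{thm:main} for the spectrum. Section~\ref{sec:stab} accounts for rounding errors and completes the proof of the theorem. Section~\ref{sec:concl} gives concluding remarks.

\subsection{Preliminaries}
Unmarked norms are Euclidean or spectral. Singular values $\sigma_i(\cdot)$ are in non-increasing order, and $\smin$ of an $m\times l$ matrix is its $\min(m,l)$-th singular value. We write $\bx_{(i:j)}$ for a range of entries, $\bx_{(>k)}$ for the entries after the $k$-th, and $\bA_{(i:j,:)}$ and $\bA_{(:,i:j)}$ for ranges of rows and columns. Vertical concatenation is written $[\bA;\bB]$. The letter $C$ denotes absolute constants that may change from line to line.

Flops are counted for classical matrix multiplication. As is customary, a backward stable SVD or symmetric eigendecomposition of order $m$ is charged $\mathcal{O}(m^3)$ flops. Throughout, $h$ and $p$ are as in Theorem~\ref{thm:main}, and
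$$b=4h,\qquad\cL=\log(n/\delta),\qquad q=C_0\cL^4/h\le1.$$

\section{Random sketching technique}\label{sec:sketch}
Let $\bS,\bS'\in\mathbb{R}^{n\times n}$ have independent entries, equal to zero with probability $1-q$ and to each of $\pm(6\sqrt{qn})^{-1}$ with probability $q/2$. Set
$$\bTheta=\bI+\bS,\qquad\bPhi=[\bTheta,\ \bS']\in\mathbb{R}^{n\times2n}.$$
We write $\bPhi_{[j]}$ for the $j$-th block of $h$ consecutive rows of $\bPhi$, and $\bx_{[j]}$ for the corresponding entries of a vector. We use the following result.

\begin{theorem}[Spectrum universality~\cite{bvh}]\label{thm:bvh}
Let $\bZ=\bZ_0+\sum_i\bZ_i$, where $\bZ_0$ is a fixed self-adjoint $d\times d$ matrix and the $\bZ_i$ are independent, centered, self-adjoint matrices of norm at most $R$. Let $\bG$ be Gaussian with the same mean and covariance as $\bZ$. Put
$$\sigma^2=\|\mathbb{E}(\bZ-\bZ_0)^2\|,\qquad\sigma_*^2=\sup_{\|\bv\|=\|\bw\|=1}\mathbb{E}|\langle\bv,(\bZ-\bZ_0)\bw\rangle|^2.$$
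For $t\ge0$, with probability at least $1-de^{-t}$, the Hausdorff distance between the spectra of $\bZ$ and $\bG$ is at most $C(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt)$.
\end{theorem}

Apart from a norm bound, all we need from the distribution is that oversampling by a factor of two works for small blocks.

\begin{lemma}\label{lem:block}
Let $\beta=(60\sqrt p)^{-1}$. If $C_0$ is large enough, each of the following fails with probability at most $\delta/n^3$.
\begin{enumerate}
\item[(i)] The matrix $[\bS,\bS']$ has norm at most $\frac12$ and at most $4qn^2$ nonzero entries. In particular, $\|\bPhi\|\le\frac32$ and $\|\bTheta^{-1}\|\le2$.
\item[(ii)] For a fixed set $I$ of rows and a fixed $\bN\in\mathbb{R}^{2n\times l}$ with orthonormal columns, where $(|I|,l)$ is $(h,2h)$ or $(2h,h)$, we have $\smin(\bPhi_{(I,:)}\bN)\ge\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We start with (ii). Let $\bM=6\sqrt n\,\bPhi_{(I,:)}\bN$, transposed if necessary so that it is $2h\times h$. It is a fixed matrix plus a sum of independent centered matrices of norm at most $q^{-1/2}$, and its entries are uncorrelated with unit variance. Its Gaussian model $\bM_0$ is thus a fixed matrix plus a standard Gaussian matrix.

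For a fixed unit vector $\bx$, the number $\|(\bM_0^\dagger)^\tp\bx\|^{-1}$ is the distance from $\bM_0\bx$ to the image of $\bx^\perp$ under $\bM_0$. Given that image, this distance is the norm of a shifted standard Gaussian vector in dimension $h+1$, so it stochastically dominates $\chi_{h+1}$. Since $h$ is even, $\mathbb{E}\chi_{h+1}^{-h}=1/(h-1)!!$. For an independent standard Gaussian $\bg\in\mathbb{R}^h$ we get
$$(h-1)!!\;\mathbb{E}\|\bM_0^\dagger\|^h\le\mathbb{E}\|(\bM_0^\dagger)^\tp\bg\|^h\le\frac{\mathbb{E}\|\bg\|^h}{(h-1)!!}\le\frac{(2h)^{h/2}}{(h-1)!!}.$$
As $(h-1)!!\ge(h/e)^{h/2}$, Markov's inequality gives $\smin(\bM_0)\ge a:=\sqrt h/8$, except with probability $(e\sqrt2/8)^h\le2^{-h}$.

Apply Theorem~\ref{thm:bvh} to
$$\bZ=\begin{bmatrix}\bO&\bM\\\bM^\tp&a\bI\end{bmatrix},$$
with $\sigma=\sqrt{2h}$, $\sigma_*\le1$, $R=\sqrt{h/C_0}\,\cL^{-2}$ and $t=5\cL$. The resulting distance is at most $CC_0^{-1/6}\sqrt h\le a/10$. The positive eigenvalues of $\bZ$ are the numbers $\frac12\big(a+\sqrt{a^2+4\sigma_i(\bM)^2}\big)\ge a$, while the Gaussian model has no eigenvalue in $(0,1.6a)$. The smallest positive eigenvalue $\lambda$ of $\bZ$ is therefore at least $1.5a$. Hence $\smin(\bM)^2=\lambda(\lambda-a)\ge0.75a^2\ge h/100$, which is (ii). The failure probability is at most $2^{-h}+3h(\delta/n)^5\le\delta/n^3$.

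For (i), an $n\times2n$ standard Gaussian matrix has norm at most $2.8\sqrt n$, except with probability $2e^{-n/C}$~\cite{vershynin}. Theorem~\ref{thm:bvh}, applied to the symmetric dilation with $\sigma=\sqrt{2n}$ and the same $R$ and $t$, gives $6\sqrt n\,\|[\bS,\bS']\|\le3\sqrt n$. The number of nonzero entries is controlled by the Chernoff bound.
\end{proof}

\begin{lemma}\label{lem:rect}
Let $r\ge2h$ be a multiple of $h$ with $r+h\le n$, and let $\bQ\in\mathbb{R}^{2n\times r}$ be fixed with orthonormal columns. Outside an event of probability at most $p\delta/n^3$, Lemma~\ref{lem:block}(i) implies
\begin{equation}\label{eq:rect}
\smin(\bPhi_{(1:r-h,:)}\bQ)\ge\frac1{60p},\qquad\smin(\bPhi_{(1:r+h,:)}\bQ)\ge\frac1{Cp^{3/2}}.
\end{equation}
\end{lemma}
\begin{proof}
Consider block $j$ among the first $r-h$ rows. The other $r-2h$ of these rows annihilate a $2h$-dimensional subspace of $\range(\bQ)$. Choose an orthonormal basis $\bN_j$ of it as a function of those rows. It is independent of $\bPhi_{[j]}$, so Lemma~\ref{lem:block}(ii) applies conditionally. When its conclusion holds, every $\be\in\mathbb{R}^{r-h}$ satisfies
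$$\|\bQ^\tp\bPhi_{(1:r-h,:)}^\tp\be\|\ge\|\bN_j^\tp\bPhi_{(1:r-h,:)}^\tp\be\|=\|(\bPhi_{[j]}\bN_j)^\tp\be_{[j]}\|\ge\beta\|\be_{[j]}\|.$$
Some block has $\|\be_{[j]}\|\ge\|\be\|/\sqrt p$, which gives the first bound.

The kernel of the first $r-h$ rows inside $\range(\bQ)$ then has dimension $h$. It is independent of the next $2h$ rows, and we apply Lemma~\ref{lem:block}(ii) to these. Split $\by\in\range(\bQ)$ as $\by_0+\by_1$, with $\by_0$ in the kernel and $\by_1$ orthogonal to it, and let $\bff=\bPhi_{(1:r+h,:)}\by$. Then $\|\by_1\|\le60p\|\bff\|$ and $\beta\|\by_0\|\le\|\bff\|+\frac32\|\by_1\|$, which gives the second bound. We have used Lemma~\ref{lem:block}(ii) at most $p$ times.
\end{proof}

The property on which the elimination rests says that a pair $(\bx,\bP\bx)$ is controlled by the trailing entries of $\bx$ and the leading entries of $\bP\bx$, as soon as the two ranges overlap in $b$ positions.

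\begin{definition}\label{def:graded}
Let $1\le K_1\le K_2$. Let $s_b\ge s_{2b}\ge\cdots$ be positive numbers, called levels, indexed by the positive multiples $k$ of $b$ with $k+b\le n$. A matrix $\bP\in\mathbb{R}^{n\times n}$ is $(K_1,K_2)$-graded with these levels if, for every such $k$ and every $\bx\in\mathbb{R}^n$,
\begin{equation}\label{eq:graded}
s_k\|\bx\|\le K_1\rho\quad\text{and}\quad\|\bP\bx\|\le K_2\rho,\qquad\text{where }\rho=s_k\|\bx_{(>k)}\|+\|(\bP\bx)_{(1:k+b)}\|,
\end{equation}
and the same holds with $\bP^\tp$ in place of $\bP$.
\end{definition}

\begin{theorem}\label{thm:graded}
Let $\bT\in\mathbb{R}^{2n\times2n}$ be fixed with $\sigma_n(\bT)>0$. With probability at least $1-\delta$, Lemma~\ref{lem:block}(i) holds and $\bP=\bPhi\bT\bPhi^\tp$ is $(3600p,\,Cp^{7/2})$-graded with levels $s_k=\sigma_{k+3h}(\bT)/p$.
\end{theorem}
\begin{proof}
Fix $k$ and put $r=k+3h$, so that $r+h=k+b\le n$. Let $\mu=\sigma_r(\bT)=ps_k$, and let $\bQ$ contain the leading $r$ left singular vectors of $\bT$. The first bound in~\eqref{eq:rect} gives
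\begin{equation}\label{eq:inj}
\|\bw(\be)\|\ge\frac{\mu}{60p}\|\be\|\quad\text{for all }\be\in\mathbb{R}^{k+2h},\qquad\text{where }\bw(\be)=\bT^\tp\bPhi_{(1:k+2h,:)}^\tp\be.
\end{equation}
For $1\le j\le k/h$ define
$$\mathcal{E}_j=\{\be\in\mathbb{R}^{k+2h}:\ \be_{[j]}=\bO\ \text{ and }\ \bPhi_{[i]}\bw(\be)=\bO\text{ for all }i\le k/h,\ i\ne j\}.$$
These are $k$ linear conditions, so $\dim\mathcal{E}_j\ge2h$. Because $\be_{[j]}=\bO$, neither $\mathcal{E}_j$ nor its image $\bw(\mathcal{E}_j)$ depends on $\bPhi_{[j]}$. As a function of the other blocks, choose $\bN_j$ with $2h$ orthonormal columns in this image, or arbitrarily if the image is too small. The latter case does not occur when~\eqref{eq:inj} holds. Lemma~\ref{lem:block}(ii) gives $\smin(\bPhi_{[j]}\bN_j)\ge\beta$, except with probability $\delta/n^3$.

We make this construction for all $k$ and $j$, and for both $\bT$ and $\bT^\tp$. In total Lemma~\ref{lem:block} is used at most $4p^2+1\le n^3$ times, so all the events hold with probability at least $1-\delta$. The rest of the argument is deterministic, and we give it for $\bP$.

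Let $\bx\in\mathbb{R}^n$ and $\bff=(\bP\bx)_{(1:k+b)}$. Any unit vector $\bw\in\range(\bN_j)$ equals $\bw(\be)$ for some $\be\in\mathcal{E}_j$ with $\|\be\|\le60p/\mu$. By the definition of $\mathcal{E}_j$,
$$\be^\tp\bff_{(1:k+2h)}=\bw^\tp\bPhi^\tp\bx=(\bPhi_{[j]}\bw)^\tp\bx_{[j]}+(\bPhi\bw)_{(>k)}^\tp\bx_{(>k)}.$$
Maximizing the first term on the right over $\bw$ gives $\beta\|\bx_{[j]}\|\le60p\|\bff\|/\mu+\frac32\|\bx_{(>k)}\|$. There are at most $p$ blocks, so
$$\|\bx\|\le3600p^2\|\bff\|/\mu+(90p+1)\|\bx_{(>k)}\|.$$
Multiplying by $s_k=\mu/p$ yields $s_k\|\bx\|\le3600p\rho$.

For the second inequality write $\bT\bPhi^\tp\bx=\by+\bz$ with $\by\in\range(\bQ)$ and $\|\bz\|\le\mu\|\bPhi^\tp\bx\|\le\frac32\mu\|\bx\|$. Since $\bPhi_{(1:r+h,:)}(\by+\bz)=\bff$, the second bound in~\eqref{eq:rect} gives $\|\by\|\le Cp^{3/2}(\|\bff\|+\mu\|\bx\|)$. We have just shown that $\mu\|\bx\|\le3600p^2\rho$. Hence $\|\bP\bx\|\le\frac32\|\by+\bz\|\le Cp^{7/2}\rho$.
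\end{proof}

Gradedness survives all small perturbations, including those that depend on the sketch. For this reason no statistical model of rounding will be needed.

\begin{lemma}\label{lem:pert}
If $\bP$ is $(K_1,K_2)$-graded and $\|\bE\|\le\min_ks_k/(2K_1)$, then $\bP+\bE$ is $(2K_1,3K_2)$-graded with the same levels.
\end{lemma}
\begin{proof}
Let $\rho'$ be the quantity $\rho$ for $\bP+\bE$. By~\eqref{eq:graded}, $\|\bE\bx\|\le\rho/2$. Thus $\rho\le\rho'+\rho/2$, that is, $\rho\le2\rho'$. It follows that $s_k\|\bx\|\le2K_1\rho'$ and $\|(\bP+\bE)\bx\|\le(K_2+\frac12)\rho\le3K_2\rho'$. The same argument applies to the transpose.
\end{proof}

\section{Randomized rank-revealing decomposition}\label{sec:alg}
\subsection{The RandRRD algorithm}
Algorithm~\ref{alg} factors the shifted sketch
\begin{equation}\label{eq:P}
\bP=\bTheta\bX\bTheta^\tp+\tau\bS'\bS'^\tp=\bPhi\,\diag(\bX,\tau\bI)\,\bPhi^\tp.
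\end{equation}
The shift keeps the levels in Theorem~\ref{thm:graded} at or above $\tau/p$, whatever the rank of $\bX$. We call the leading $3b\times3b$ block of the current Schur complement its window.

\begin{algorithm}[h]
\caption{Randomized rank-revealing decomposition (RandRRD)}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $n\times n$ matrix $\bX$, block size $b=4h$, tolerance $\tau$, random matrices $\bTheta,\bS'$
\State \textbf{Output:} diagonal $\bD$, and $\bU=\bTheta^{-1}\bL$, $\bV=\bTheta^{-1}\bW$ with $\bL,\bW$ in the product form~\eqref{eq:LW}
\State \textbf{function} $[\bU,\bD,\bV]=\mathtt{RandRRD}(\bX,b,\tau,\bTheta,\bS')$
\State 1. $\bA_0\leftarrow\bTheta\bX\bTheta^\tp+\tau\bS'\bS'^\tp$
\For{$t=1,2,\dots$, as long as $\bA_{t-1}$ has order at least $3b$}
\State 2. Factor the window of $\bA_{t-1}$ as $\bG\bLam\bH^\tp$, with $\bG,\bH$ orthogonal and $\bLam$ diagonal, sorted by decreasing modulus
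\State 3. $\bG_t\leftarrow\diag(\bG,\bI)$, $\ \bH_t\leftarrow\diag(\bH,\bI)$, $\ \bA'=\begin{bmatrix}\bD_t&\bA'_{12}\\\bA'_{21}&\bA'_{22}\end{bmatrix}\leftarrow\bG_t^\tp\bA_{t-1}\bH_t$, with $\bD_t$ of order $2b$
\State 4. $\bB_t\leftarrow\bA'_{21}\bD_t^{-1}$, $\ \bF_t\leftarrow\bA_{12}'^\tp\bD_t^{-1}$
\State 5. $\bA_t\leftarrow\bA'_{22}-\bB_t\bA'_{12}$
\EndFor
\State 6. With $T$ the number of iterations, factor the whole of $\bA_T$ as $\bG_{T+1}\bD_{T+1}\bH_{T+1}^\tp$ in the manner of step 2
\State 7. $\bD\leftarrow\diag(\bD_1,\dots,\bD_{T+1})$
\end{algorithmic}
\end{algorithm}

Steps 2 and 6 use the SVD. If $\bX$ is symmetric they use the eigendecomposition instead, so that $\bG_t=\bH_t$ and $\bB_t=\bF_t$, and only one triangle of each $\bA_t$ is computed. In step 3 the window of $\bA'$ is simply set to $\bLam$. Hence $\bD_t$ is diagonal, the first $b$ rows of $\bB_t$ and $\bF_t$ are zero, and step 5 leaves the $b$ deferred rows and columns untouched.

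One iteration amounts to the identity
\begin{equation}\label{eq:step}
\bG_t^\tp\bA_{t-1}\bH_t=\begin{bmatrix}\bI&\bO\\\bB_t&\bI\end{bmatrix}\begin{bmatrix}\bD_t&\bO\\\bO&\bA_t\end{bmatrix}\begin{bmatrix}\bI&\bF_t^\tp\\\bO&\bI\end{bmatrix}.
\end{equation}
In exact arithmetic we therefore get $\bP=\bL\bD\bW^\tp$, where
\begin{equation}\label{eq:LW}
\bL=\left(\prod_{t=1}^T\diag\left(\bI,\ \bG_t\begin{bmatrix}\bI&\bO\\\bB_t&\bI\end{bmatrix}\right)\right)\diag(\bI,\bG_{T+1}),
\end{equation}
the product is ordered from left to right, and $\bW$ is formed likewise from $\bH_t$ and $\bF_t$. Applying $\bL^{\pm1}$, $\bW^{\pm1}$, $\bU^{-1}$, $\bV^{-1}$ or their transposes to a vector takes $\mathcal{O}(n^2)$ flops. Applying $\bU$ or $\bV$ also requires a solve with $\bTheta=\bI+\bS$, whose Neumann series converges with ratio $\frac12$.

\begin{proposition}\label{prop:cost}
If Lemma~\ref{lem:block}(i) holds, the flop count of Algorithm~\ref{alg} is bounded by~\eqref{eq:cost}, with $\frac13$ in place of $\frac23$ for symmetric $\bX$.
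\end{proposition}
\begin{proof}
Step 1 consists of three sparse-by-dense products and takes $\mathcal{O}(qn^3)=\mathcal{O}(pn^2\cL^4)$ flops. Each execution of steps 2, 3, 4 or 6 takes $\mathcal{O}(b^2n)$ flops, and $T\le n/(2b)$, so together they take $\mathcal{O}(bn^2)=\mathcal{O}(n^3/p)$. Step 5 takes at most $\sum_{t=1}^T4b(n-2bt)^2\le\frac23n^3$ flops. On one triangle it takes half of this, up to $\mathcal{O}(n^2)$.
\end{proof}

The dominant work is thus the trailing update of block LU without pivoting. A faster matrix multiplication kernel would accelerate that update equally in both algorithms.

\subsection{Conditioning of the factors}
Starting from $\bOm_0=\bPsi_0=\bY_0=\bZ_0=\bI$, define
\begin{align*}
\bOm_t&=\bOm_{t-1}\bG_t[\bO;\bI],&\bY_t&=\bY_{t-1}\bG_t[-\bB_t^\tp;\bI],&\bL_t&=\bOm_{t-1}\bG_t[\bI;\bB_t],\\
\bPsi_t&=\bPsi_{t-1}\bH_t[\bO;\bI],&\bZ_t&=\bZ_{t-1}\bH_t[-\bF_t^\tp;\bI],&\bW_t&=\bPsi_{t-1}\bH_t[\bI;\bF_t].
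\end{align*}
The matrices $\bOm_t$ and $\bPsi_t$ have orthonormal columns, which span the coordinates not yet eliminated. The rotations act only on windows, so by induction
\begin{equation}\label{eq:shape}
\bOm_t=\diag(\bOm_t^\circ,\bI),\qquad\bPsi_t=\diag(\bPsi_t^\circ,\bI),\qquad\bOm_t^\tp\bY_t=\bPsi_t^\tp\bZ_t=\bI,
\end{equation}
where $\bOm_t^\circ$ and $\bPsi_t^\circ$ are of size $(2t+1)b\times b$. Induction with~\eqref{eq:step} also gives
\begin{equation}\label{eq:inv}
\bP\bZ_t=\bOm_t\bA_t,\qquad\bP^\tp\bY_t=\bPsi_t\bA_t^\tp,\qquad\bP=\sum_{i\le t}\bL_i\bD_i\bW_i^\tp+\bOm_t\bA_t\bPsi_t^\tp.
\end{equation}
The next proposition assumes nothing about the norms of $\bY_{t-1}$ and $\bZ_{t-1}$, or about how the earlier rotations were selected.

\begin{proposition}\label{prop:step}
Let $\bP$ be $(K_1,K_2)$-graded. Suppose that~\eqref{eq:shape} and~\eqref{eq:inv} hold at index $t-1$, and that $\bA_{t-1}$ has order at least $3b$. If iteration $t$ is performed exactly, then $\bD_t$ is invertible, \eqref{eq:shape} and~\eqref{eq:inv} hold at index $t$, and
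$$\|[\bI;\bB_t]\|,\ \|[\bI;\bF_t]\|\le2K_1K_2,\qquad\|\bY_t\|,\ \|\bZ_t\|\le4K_1K_2^2.$$
\end{proposition}
\begin{proof}
Write $\bA=\bA_{t-1}$ and $k=(2t-1)b$. The order of $\bA$ is $n-k+b$, so $k+2b\le n$, and the levels $s=s_k$ and $s'=s_{k+b}\le s$ are defined. For a vector $\bv$ put $\bx=\bZ_{t-1}\bv$. From $\bPsi_{t-1}^\tp\bx=\bv$, $\bP\bx=\bOm_{t-1}\bA\bv$ and~\eqref{eq:shape} we get
$$\|\bv\|\le\|\bx\|,\qquad\bx_{(>k)}=\bv_{(>b)},\qquad\|(\bP\bx)_{(1:k+j)}\|=\|(\bA\bv)_{(1:b+j)}\|\quad(0\le j\le n-k).$$
Hence~\eqref{eq:graded} at $k$ and at $k+b$ gives
\begin{align}
s\|\bZ_{t-1}\bv\|&\le K_1\rho,&\|\bA\bv\|&\le K_2\rho,&\rho&=s\|\bv_{(>b)}\|+\|(\bA\bv)_{(1:2b)}\|,\label{eq:lev1}\\
s'\|\bv\|&\le K_1\rho',&\|\bA\bv\|&\le K_2\rho',&\rho'&=s'\|\bv_{(>2b)}\|+\|(\bA\bv)_{(1:3b)}\|.\label{eq:lev2}
\end{align}
The same holds with $\bA^\tp$ and $\bY_{t-1}$, so every bound below has a transposed counterpart.

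\emph{Accepted pivots.} If $\bv$ is supported on its first $2b$ entries, then~\eqref{eq:lev2} gives $\|(\bA\bv)_{(1:3b)}\|\ge s'\|\bv\|/K_1$. So the window has $2b$ singular values that are at least $s'/K_1$, and $\|\bD_t^{-1}\|\le K_1/s'$. The iteration is thus well defined, and~\eqref{eq:step} carries~\eqref{eq:shape} and~\eqref{eq:inv} to index $t$.

\emph{Deferred pivots.} The vectors $\bv$ supported on the first $3b$ entries with $(\bA\bv)_{(1:2b)}=\bO$ form a space of dimension at least $b$. On this space~\eqref{eq:lev1} gives $\|\bA\bv\|\le K_2s\|\bv\|$. So the $b$ smallest singular values of the window are at most $K_2s$.

\emph{Multipliers.} For $\bz\in\mathbb{R}^{2b}$ take $\bv=\bH_t[\bD_t^{-1}\bz;\bO]$. Then $\bA\bv=\bG_t[\bI;\bB_t]\bz$. The first $b$ rows of $\bB_t$ vanish, so $\|(\bA\bv)_{(1:3b)}\|=\|\bz\|$. Also $s'\|\bv\|\le K_1\|\bz\|$. By~\eqref{eq:lev2}, $\|[\bI;\bB_t]\|\le K_2(K_1+1)\le2K_1K_2$. The transposed bound applies to $[\bI;\bF_t]$.

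\emph{Deferred rows and columns.} For $\bz\in\mathbb{R}^b$ take $\bv=\bH_t[\bO;\bz;\bO]$, with $\bz$ in positions $2b+1$ to $3b$. The bound on the deferred pivots gives $\rho'\le(s'+K_2s)\|\bz\|\le2K_2s\|\bz\|$. The first $b$ rows of $\bF_t$ vanish, so $\bA\bv=\bG_t[\bO;(\bA_t)_{(:,1:b)}\bz]$. Thus~\eqref{eq:lev2} and its transposed version give
\begin{equation}\label{eq:deferred}
\|(\bA_t)_{(:,1:b)}\|,\ \|(\bA_t)_{(1:b,:)}\|\le2K_2^2s.
\end{equation}

\emph{Accumulated transformations.} For an arbitrary $\bz$ take $\bv=\bH_t[-\bF_t^\tp;\bI]\bz$, so that $\bZ_{t-1}\bv=\bZ_t\bz$. Since $\|[-\bF_t^\tp;\bI]\|=\|[\bI;\bF_t]\|$, we have $\|\bv\|\le2K_1K_2\|\bz\|$. By~\eqref{eq:step}, $\bA\bv=\bG_t[\bO;\bA_t\bz]$, and~\eqref{eq:deferred} gives
$$\|(\bA\bv)_{(1:2b)}\|\le\|(\bA\bv)_{(1:3b)}\|=\|(\bA_t\bz)_{(1:b)}\|\le2K_2^2s\|\bz\|.$$
The first inequality in~\eqref{eq:lev1} now yields $\|\bZ_t\|\le K_1(2K_1K_2+2K_2^2)\le4K_1K_2^2$. The transposed bound applies to $\bY_t$.
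\end{proof}

Multiplying out~\eqref{eq:LW} and its inverse transpose gives
$$\bL=[\bL_1,\dots,\bL_T,\ \bOm_T\bG_{T+1}],\qquad\bL^{-\tp}=\big[\bY_0\bG_1[\bI;\bO],\dots,\bY_{T-1}\bG_T[\bI;\bO],\ \bY_T\bG_{T+1}\big].$$
Each of these has $T+1\le p$ block columns. Therefore
\begin{equation}\label{eq:assemble}
\|\bL\|\le\sqrt p\,\max_t\|[\bI;\bB_t]\|,\qquad\|\bL^{-1}\|\le\sqrt p\,\max_t\|\bY_t\|,
\end{equation}
and likewise for $\bW$ with $\bF_t$ and $\bZ_t$. With $K_1=\mathcal{O}(p)$ and $K_2=\mathcal{O}(p^{7/2})$, these are bounds of the order stated in~\eqref{eq:mainb}.

\section{Approximation of the spectrum}\label{sec:spectrum}
Let $\gamma=Cp^{17}$ be such that all four norms in~\eqref{eq:mainb} are at most $\sqrt\gamma$. Write $\bX'=\bX+\Delta\bX$. The singular values of $\bX'$, and its eigenvalues in the symmetric case, are within $2\tau$ of those of $\bX$.

\begin{corollary}\label{cor:spectrum}
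Assume~\eqref{eq:main}.
\begin{enumerate}
\item[(i)] For every $i$, $\gamma^{-1}\sigma_i(\bD)\le\sigma_i(\bX')\le\gamma\sigma_i(\bD)$.
\item[(ii)] Let $\bX_r$ be obtained from $\bU\bD\bV^\tp$ by keeping the $r$ entries of $\bD$ of largest modulus. For all $r$, the singular values $\sigma_i(\bX_r)$ with $i\le r$ and $\sigma_i(\bX'-\bX_r)$ with $i\le n-r$ are within a factor $\gamma^2$ of $\sigma_i(\bX')$ and $\sigma_{r+i}(\bX')$, respectively.
\item[(iii)] If $\bU=\bV$, the $i$-th largest eigenvalue of $\bX'$ is the $i$-th largest entry of $\bD$ times a number in $[\gamma^{-1},\gamma]$.
\item[(iv)] For every $\theta\ge4\tau$, the matrix $\bPi_\theta=\bV(\bD^2+\theta^2\bI)\bV^\tp$ satisfies
$$(4\gamma)^{-1}\bPi_\theta\preceq\bX^\tp\bX+\theta^2\bI\preceq4\gamma\bPi_\theta.$$
\end{enumerate}
\end{corollary}
\begin{proof}
The map $\bM\mapsto\bU\bM\bV^\tp$ changes each singular value by a factor in $[\gamma^{-1},\gamma]$. Applied to $\bD$ and to its two parts, this gives (i) and (ii). Part (iii) is Ostrowski's theorem~\cite[Theorem 4.5.9]{horn}. For (iv), the quantity $\|[\bX';\theta\bI]\bx\|^2=\|\bU\bD\bV^\tp\bx\|^2+\theta^2\|\bx\|^2$ is, term by term, within a factor $\gamma$ of $\bx^\tp\bPi_\theta\bx$. Since $\|\Delta\bX\|\le\theta/2$, replacing $\bX'$ by $\bX$ multiplies it by a number in $[\frac14,\frac94]$.
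\end{proof}

Part (ii) is the rank-revealing property of~\cite{damle} for $\bX'$, at all ranks simultaneously and with a factor independent of $n$ and $r$. Part (iv) says that one factorization preconditions every Tikhonov regularization of $\bX$ with parameter at least $4\tau$. This lets us exchange the factor $\gamma$ for a small uncertainty in the index. We use the conventions $\sigma_i=\infty$ for $i<1$ and $\sigma_i=0$ for $i>n$.

\begin{theorem}\label{thm:refine}
Assume exact arithmetic, and suppose that the output of Algorithm~\ref{alg} satisfies~\eqref{eq:main} with $0<\tau\le\|\bX\|$. Let $0<\varepsilon\le1$, let $\ell$ be an integer with $2\le\ell\le\sqrt n$, and put $\cL'=\log\frac{n\|\bX\|}{\tau\delta\varepsilon}$. With $\mathcal{O}(n^3\ell^{-2}p^{34}\varepsilon^{-3}\cL'^4)$ further flops one can compute $\tilde\sigma_1,\dots,\tilde\sigma_n$ such that, with probability at least $1-\delta$,
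$$(1+\varepsilon)^{-1}\sigma_{i+\ell}(\bX)\le\tilde\sigma_i\le\max\{(1+\varepsilon)^2\sigma_{i-\ell}(\bX),\ 4\tau\}\qquad\text{for all }i.$$
\end{theorem}
\begin{proof}
Let $N(\theta)$ count the singular values of $\bX$ greater than $\theta$. Put $\theta_j=4\tau(1+\varepsilon)^j$, and let $J=\mathcal{O}(\cL'/\varepsilon)$ be the first nonnegative index with $\theta_J\ge\|\bX\|_\mathrm{F}$. We compute numbers $\nu_j$ with
\begin{equation}\label{eq:count}
N(\theta_{j+1})-\ell\le\nu_j\le N(\theta_{j-1})+\ell,\qquad0\le j\le J.
\end{equation}
We may take $\nu_J=0$. Fix $j<J$ and $\theta=\theta_j$, and let $\bA=\bX^\tp\bX+\theta^2\bI$ and $\bPi=4\gamma\bPi_\theta$. By Corollary~\ref{cor:spectrum}(iv), the symmetric matrix
$$\bM=\theta^2\sum_{i=0}^{l-1}(\bI-\bPi^{-1}\bA)^i\bPi^{-1}=\theta^2\bA^{-1/2}\left(\bI-(\bI-\bA^{1/2}\bPi^{-1}\bA^{1/2})^l\right)\bA^{-1/2}$$
satisfies $(1-\varepsilon/8)\theta^2\bA^{-1}\preceq\bM\preceq\theta^2\bA^{-1}$ for $l=\lceil16\gamma^2\log(8/\varepsilon)\rceil$. It can be applied to a vector in $\mathcal{O}(ln^2)$ flops.

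The eigenvalues of $\theta^2\bA^{-1}$ are $(1+\sigma_i^2/\theta^2)^{-1}$, where $\sigma_i=\sigma_i(\bX)$. By Weyl's inequality, the corresponding eigenvalues of $\bM$ lie in $[0,\frac12-\frac\varepsilon8]$ when $\sigma_i>\theta_{j+1}$, and in $[\frac12+\frac\varepsilon8,1]$ when $\sigma_i\le\theta_{j-1}$.

Let $g(x)$ be the probability of fewer than $d/2$ successes in $d$ independent trials with success probability $x$. This polynomial of degree at most $d$ maps $[0,1]$ to itself. By Hoeffding's inequality, for $d=\lceil32\varepsilon^{-2}\log n\rceil$ it is at least $1-1/n$ on the first interval and at most $1/n$ on the second. Hence
$$N(\theta_{j+1})-1\le\mathrm{trace}\,g(\bM)\le N(\theta_{j-1})+1.$$
Let $\nu_j$ be the average of $\bg^\tp g(\bM)\bg$ over $m=\lceil Cn\cL'/\ell^2\rceil$ independent standard Gaussian vectors $\bg$. Since $\|g(\bM)\|\le1$, Bernstein's inequality~\cite{vershynin} shows that $\nu_j$ is within $\ell/2$ of the trace, except with probability $\delta/J$. This proves~\eqref{eq:count} at a cost of $\mathcal{O}(Jmdln^2)$ flops, which is the stated bound.

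Set $\tilde\sigma_i=\theta_j$ for the smallest $j$ with $\nu_j<i$. Then $N(\theta_{j+1})<i+\ell$, so $\sigma_{i+\ell}\le\theta_{j+1}$. If $j=0$, then $\tilde\sigma_i=4\tau$. Otherwise $\nu_{j-1}\ge i$, so $N(\theta_{j-2})\ge i-\ell$ and $\sigma_{i-\ell}>\theta_{j-2}$.
\end{proof}

For example, let $\delta$ and $\tau/\|\bX\|$ be inverse polynomial in $n$, and take $p\approx1/\varepsilon\approx\log n$ and $\ell\approx\log^{21}n$. The total cost is then $(\frac23+o(1))n^3$ flops, or $(\frac13+o(1))n^3$ for symmetric $\bX$. The singular values above $4\tau$ are obtained with relative error $o(1)$, up to a polylogarithmic shift of the index.

\section{Stability analysis}\label{sec:stab}
In this section $\bA_t$, $\bA'$, $\bD_t$, $\bB_t$ and $\bF_t$ denote computed quantities. As is usual for orthogonal transformations~\cite{higham}, $\bG_t$ and $\bH_t$ denote exactly orthogonal matrices with the same block structure as the stored ones and within distance $\eta$ of them. The matrices $\bL$, $\bW$, $\bOm_t$, $\bPsi_t$, $\bY_t$ and $\bZ_t$ are defined from these by the exact formulas of Section~\ref{sec:alg}.

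\begin{assumptions}\label{ass}
With $\bP$ as in~\eqref{eq:P}, the errors in Algorithm~\ref{alg} satisfy the following whenever Lemma~\ref{lem:block}(i) holds.
\begin{enumerate}
\item[(a)] Step 1 gives $\|\bA_0-\bP\|\le\eta\|\bX\|$.
\item[(b)] Steps 2 and 3 give $\bA'=\bG_t^\tp(\bA_{t-1}+\bE')\bH_t$ with $\|\bE'\|\le\eta\|\bA_{t-1}\|$, and the window of $\bA'$ is diagonal and sorted by modulus. Step 6 has the same backward error relative to $\bA_T$.
\item[(c)] If $\bD_t$ is invertible, step 4 gives $\bB_t\bD_t=\bA'_{21}+\bE_{21}$ and $\bD_t\bF_t^\tp=\bA'_{12}+\bE_{12}$, where $\|\bE_{21}\|,\|\bE_{12}\|\le\eta\|\bA'\|$ and $\|\bB_t\|\le2\|\bA'_{21}\bD_t^{-1}\|$. Zero entries remain zero.
\item[(d)] Step 5 gives $\bA_t=\bA'_{22}-\bB_t\bD_t\bF_t^\tp+\bE_{22}$, where $\|\bE_{22}\|\le\eta(1+\|\bB_t\|)\|\bA'\|$ and the leading $b\times b$ block of $\bE_{22}$ is zero.
\end{enumerate}
If $\bX$ is symmetric, then $\bG_t=\bH_t$, $\bB_t=\bF_t$, and all the matrices $\bA_t$ and $\bA'$ are symmetric.
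\end{assumptions}

In floating-point arithmetic with unit roundoff $u$, and barring overflow and underflow, these conditions hold with $\eta=F(n)u\le1$ for a low-degree polynomial $F$. Conditions (a) and (d) follow from the componentwise bounds for matrix products~\cite[Chapter 3]{higham}. Condition (b) expresses the backward stability of the SVD or the symmetric eigensolver~\cite{golub} and of multiplication by the computed rotations. Condition (c) holds because each entry in step 4 is a single division. All steps use the same precision, and the errors may depend on the sketch in any way.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:graded} to $\bT=\diag(\bX,\tau\bI)$, for which $\sigma_n(\bT)\ge\tau$, and work on the event that it provides. The flop count is given by Proposition~\ref{prop:cost}. All levels of $\bP$ are at least $\tau/p$, and $\|\bP\|\le\frac52\|\bX\|$. Put
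$$e_*=\frac{\tau}{7200p^2}.$$
By Lemma~\ref{lem:pert}, every matrix within distance $e_*$ of $\bP$ is $(K_1,K_2)$-graded with $K_1=7200p$ and $K_2=Cp^{7/2}$. It also has norm at most $3\|\bX\|$. Set
$$\kappa_1=2K_1K_2=\mathcal{O}(p^{9/2}),\qquad\kappa_2=4K_1K_2^2=\mathcal{O}(p^8),\qquad\omega=33\,\eta\kappa_1\kappa_2\|\bX\|.$$
Since $T+2\le p$, condition~\eqref{eq:tau} with a large enough $C$ gives $\eta\le1$ and $(T+2)\omega\le e_*$.

We show by induction that for $0\le t\le T$ there is a matrix $\bP_t$ with $\|\bP_t-\bP\|\le(t+1)\omega$ for which~\eqref{eq:inv} holds at index $t$, and that
\begin{equation}\label{eq:ind}
\|\bY_t\|,\|\bZ_t\|\le\kappa_2\qquad\text{and, for }t\ge1,\qquad\|[\bI;\bB_t]\|,\|[\bI;\bF_t]\|\le\kappa_1.
\end{equation}
For $t=0$ take $\bP_0=\bA_0$ and use (a).

Assume the claim at $t-1$. By~\eqref{eq:shape}, the relations~\eqref{eq:inv} at index $t-1$ are preserved by the simultaneous substitution
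\begin{equation}\label{eq:subst}
\bA_{t-1}\to\bA_{t-1}+\bE,\qquad\bP_{t-1}\to\bP_{t-1}+\bOm_{t-1}\bE\bPsi_{t-1}^\tp,
\end{equation}
for any $\bE$. If $\|\bE\|\le\omega$, the new $n\times n$ matrix is within $e_*$ of $\bP$, so Proposition~\ref{prop:step} applies to it. Note also that $\|\bA_{t-1}\|=\|\bP_{t-1}\bZ_{t-1}\|\le3\kappa_2\|\bX\|$, and hence $\|\bA'\|\le6\kappa_2\|\bX\|$.

We first use~\eqref{eq:subst} with $\bE=\bE'$, which has norm at most $3\eta\kappa_2\|\bX\|\le\omega$. Steps 2 and 3 are exact for $\bA_{t-1}+\bE'$. Proposition~\ref{prop:step} shows that $\bD_t$ is invertible, so there is no breakdown, and that $\|\bA'_{21}\bD_t^{-1}\|\le\kappa_1$. By (c) we get $\|\bB_t\|\le2\kappa_1$, and then (c) and (d) give
$$\|\bE''\|\le\eta(3+2\kappa_1)\|\bA'\|\le30\,\eta\kappa_1\kappa_2\|\bX\|,\qquad\text{where }\bE''=\begin{bmatrix}\bO&\bE_{12}\\\bE_{21}&\bE_{22}\end{bmatrix}.$$
The matrix $\bE''$ vanishes on the window. The whole computed iteration is therefore an exact iteration for $\bA_{t-1}+\bE$ with $\bE=\bE'+\bG_t\bE''\bH_t^\tp$, and $\|\bE\|\le\omega$. Define $\bP_t$ by~\eqref{eq:subst} with this $\bE$. A second application of Proposition~\ref{prop:step} gives~\eqref{eq:inv} and~\eqref{eq:ind} at index $t$, which completes the induction.

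The backward error of step 6 is at most $3\eta\kappa_2\|\bX\|\le\omega$, and we absorb it by one more substitution~\eqref{eq:subst}. The last identity in~\eqref{eq:inv} then reads
$$\bL\bD\bW^\tp=\bP+\bE_*,\qquad\|\bE_*\|\le(T+2)\omega\le e_*\le\tau/4.$$
With $\bU=\bTheta^{-1}\bL$ and $\bV=\bTheta^{-1}\bW$ we obtain $\bX+\Delta\bX=\bU\bD\bV^\tp$, where
$$\Delta\bX=\bTheta^{-1}(\tau\bS'\bS'^\tp+\bE_*)\bTheta^{-\tp},\qquad\|\Delta\bX\|\le4(\tau/4+\tau/4)=2\tau.$$
The bounds~\eqref{eq:mainb} follow from~\eqref{eq:assemble}, \eqref{eq:ind}, $\|\bTheta\|\le\frac32$ and $\|\bTheta^{-1}\|\le2$. In the symmetric case $\bL=\bW$, so $\bU=\bV$, and $\Delta\bX=\bU\bD\bU^\tp-\bX$ is symmetric.
\end{proof}

\section{Conclusion}\label{sec:concl}
Replacing orthonormal factors by well-conditioned ones saves work even when no dimension reduction is possible. A square matrix of any rank can be diagonalized by well-conditioned factors, in a backward stable way, at a cost approaching that of LU factorization. A symmetric matrix can be diagonalized by a well-conditioned congruence at a cost approaching that of Cholesky factorization. In both cases the leading term is a quarter of that of the orthogonal reduction with which the classical spectral algorithms begin. For $p\le\sqrt n/\log^2(n/\delta)$ the relative overhead is $\mathcal{O}(1/p)$, and the condition numbers are polynomial in $p$.

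We have not optimized the constants or the exponents, and at present matrix sizes the proved bounds are too large to be informative. We report no numerical experiments. The true dependence of the condition numbers on $p$, and the window size and sparsity that suffice in practice, remain to be determined.

\end{document}
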